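# Unsafeguarded augmented Lagrangian algorithms: global convergence for most right-hand sides of definable constraints on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the augmented Lagrangian algorithm `ALSPG` requires multiplier estimates that are negligible relative to a diverging penalty parameter. The classical first-order update lacks this property. We analyze that update, without safeguards and with a constant penalty factor $\gamma$, for minimizing $f$ subject to $h(x)=b$, $x\in\Omega$. We assume that $f$ and $h$ are $C^1$, that $\Omega$ is compact and convex, and that $h$ and $\Omega$ are semialgebraic or, more generally, definable. Subproblems are solved approximately by a warm-started descent method such as `SPG`. The penalty parameter is kept only if the Euclidean violation is reduced by a factor $\tau<1/3$ or lies below a summable tolerance.

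We prove that, for all $b$ in a given cube outside a set of measure $O(1/\gamma)$, every limit point is stationary for the infeasibility and every feasible limit point is a KKT point. For this class of inner solvers, the order $1/\gamma$ is optimal and the result fails for $1/3<\tau<1$.

**Key Words:** Augmented Lagrangian methods, unsafeguarded multipliers, infeasible limit points, projected gradients, o-minimal structures.

## 1 Introduction

Diniz-Ehrhardt, Gomes-Ruggiero, Martínez and Santos (Ref. 1) combined the augmented Lagrangian method with the Spectral Projected Gradient method `SPG` (Ref. 2). With the right-hand side made explicit, their problem is

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=b,\ \ x\in\Omega, \tag{1}$$

where $f$ and $h=(h_1,\dots,h_m)$ are $C^1$ near the convex set $\Omega\subset\mathbb R^n$. Here $\Omega$ is always nonempty and compact, and $\|\cdot\|$ is the Euclidean norm. The subproblems consist of minimizing over $\Omega$ the function

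$$\mathcal L(x,\lambda,\rho)=f(x)+\langle\lambda,h(x)-b\rangle+\frac\rho2\|h(x)-b\|^2 .$$

Under a regularity assumption on $\Omega$, Theorem 4.1 of Ref. 1 states that every limit point is stationary for

$$\text{Minimize } \|h(x)-b\|^2\ \text{ subject to }\ x\in\Omega. \tag{2}$$

Theorem 4.2 of that paper adds that regular feasible limit points are KKT points. The algorithm enforces a bound $\|\lambda^k\|\le L$. As its authors point out, this bound is essential to their proof and obliges them to alter the update of Hestenes and Powell (Ref. 3, 4),

$$\lambda^{k+1}=\lambda^k+\rho_k\,(h(x^k)-b). \tag{3}$$

For safeguarded methods, the regularity assumption has since been weakened to constant positive linear dependence (Ref. 5) and to an error bound (Ref. 6, 7). The general results on stationarity for (2) still rest on the property that $\lambda^k/\rho_k\to0$ when $\rho_k\to\infty$. This property can be enforced by skipping updates (Ref. 8), by tying the penalty parameter to the size of the multipliers (Ref. 9), or by the recent elastic safeguards of Birgin, De Marchi and Mehlitz (Ref. 10, Theorem 3.6).

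Less is known when (3) is always used and the penalty grows by a fixed factor. Kanzow and Steck (Ref. 11) showed by an example that this method can behave worse than the safeguarded one. Birgin, Haeser, Maculan and Mallma Ramirez (Ref. 12) obtained KKT points under a qualification condition that is also imposed at infeasible points and excludes them as limits. Infeasible convex problems are treated in Ref. 13, 14.

We prove both conclusions of Ref. 1 for this classical method on nonconvex, possibly infeasible problems, with no bound on the multipliers and no constraint qualification among the hypotheses. The main result, Theorem 4.3, assumes definable constraints, a descent inner solver and the penalty test (6) below with $\tau<1/3$. It excludes a set of right-hand sides whose measure in a given cube is $O(1/\gamma)$. This set does not depend on the objective, the starting data, the tolerances or the inner solver. In particular, for almost every $b$, all sufficiently large constant factors work. On the infeasible runs covered by the theorem, $\lambda^k/\rho_k$ has a nonzero limit, so the earlier arguments do not apply.

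Unlike the safeguarded theory, the result has exceptional right-hand sides. We show that a set of measure proportional to $1/\gamma$ really must be excluded.

Several ingredients are borrowed. Viewing the multipliers as a shift of the constraints is Powell's idea (Ref. 4). Generic decompositions of critical points into smooth branches appear in Drusvyatskiy, Ioffe and Lewis (Ref. 15). Bolte, Hochart and Pauwels (Ref. 16) obtain qualification conditions by perturbing right-hand sides. Volume estimates for neighborhoods of tame sets are classical (Ref. 17).

Sections 2 and 3 describe the inner solver and the outer algorithm. Section 4 contains the convergence theorems, Section 5 the examples that show their sharpness, and Section 6 some open questions.

## 2 The Inner Solver

Let $P$ be the projection on $\Omega$ and $\mathcal N_\Omega(x)$ the normal cone, whose graph is closed. A point $x\in\Omega$ is *stationary* for a function $F$ if $-\nabla F(x)\in\mathcal N_\Omega(x)$. Given $F\in C^1$, a starting point $\bar x\in\Omega$ and $\varepsilon>0$, the inner solver must return $x\in\Omega$ such that

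$$\|P(x-\nabla F(x))-x\|\le\varepsilon, \tag{4}$$

$$F(x)\le F(\bar x). \tag{5}$$

`SPG` meets both requirements. Its limit points are stationary (Ref. 2) and $\Omega$ is compact, so (4) holds after finitely many steps. Its nonmonotone line search never accepts a value above the largest previous one, which gives (5). Exact global minimization is admissible too.

## 3 The Augmented Lagrangian Algorithm

Take $x^0\in\Omega$, $\lambda^1\in\mathbb R^m$, $\rho_1>0$, $\gamma>1$ and $\tau\in[0,1)$. Let $\varepsilon_k>0$ tend to zero and let $\eta_k\ge0$ be summable. Iteration $k\ge1$ of the classical method reads as follows.

**Algorithm `ALC`**

**Step 1.** *Inner iterations*

Compute $x^k$ satisfying (4) and (5) with $F=\mathcal L(\cdot,\lambda^k,\rho_k)$, $\bar x=x^{k-1}$ and $\varepsilon=\varepsilon_k$.

**Step 2.** *New multipliers*

Compute $\lambda^{k+1}$ by (3).

**Step 3.** *New penalty parameter*

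If

$$\|h(x^k)-b\|\le\max\{\tau\|h(x^{k-1})-b\|,\ \eta_k\}, \tag{6}$$

choose $\rho_{k+1}\in\{\rho_k,\gamma\rho_k\}$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

The test of Ref. 1 uses the maximum norm and the factor $0.1$. With summable tolerances it implies (6) for $\tau=0.1\sqrt m$, which is below $1/3$ when $m\le11$. For arbitrary $m$, one may apply the same test against the smallest previous violation. The violations that pass are then summable, so Step 3 holds with $\tau=0$ and suitable $\eta_k$.

We write

$$\theta=1/\gamma,\quad y^k=h(x^k)-b,\quad u^k=\lambda^k/\rho_k,\quad p^k=b-u^k,\quad v^k=y^k+u^k=h(x^k)-p^k .$$

Up to a constant, the $k$-th subproblem minimizes $f+\frac{\rho_k}2\|h-p^k\|^2$. By (3), $u^{k+1}=v^k$ if the penalty is kept, and $u^{k+1}=\theta v^k$ if it is increased. The projected point $z^k$ in (4) satisfies $\|z^k-x^k\|\le\varepsilon_k$ and

$$x^k-z^k-\nabla f(x^k)-h'(x^k)^T\lambda^{k+1}\in\mathcal N_\Omega(z^k),\qquad\lambda^{k+1}=\rho_kv^k. \tag{7}$$

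When $\rho_k\to\infty$, let $k_1<k_2<\cdots$ be the iterations that increase the penalty, and put $a_j=\|y^{k_j}\|$ and $s_j=\|v^{k_j}\|$. *Block* $j$ consists of the iterations $k_j<k\le k_{j+1}$. It is *short* if $k_{j+1}=k_j+1$, and *long* otherwise.

**Lemma 3.1.** *Assume that $\rho_k\to\infty$, $\gamma\ge4$, $\tau<1/3$ and $\|h(x)-b\|\le H$ on $\Omega$.*

*(a) If $(x^*,p^*)$ is a limit point of $(x^k,p^k)$, then $x^*$ is stationary for $\|h-p^*\|^2$.*

*(b) $\|h(x^k)-p^k\|\le\|h(x^{k-1})-p^k\|+o(1)$.*

*(c) $\limsup s_j\le2H$, and $a_j\to0$ implies $y^k\to0$.*

*(d) For short blocks,*

$$a_{j+1}\le a_j+2\theta s_j+o(1), \tag{8}$$

*and for long blocks,*

$$a_{j+1}\le3\tau a_j+2\theta s_j+o(1),\qquad s_{j+1}\le2\tau a_j+\theta s_j+o(1). \tag{9}$$

*Proof.* For (a), divide (7) by $\rho_k$ and take limits. Condition (5) gives

$$\|h(x^k)-p^k\|^2\le\|h(x^{k-1})-p^k\|^2+\frac2{\rho_k}\Big(\max_\Omega f-\min_\Omega f\Big),$$

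which implies (b).

Let $\mu=k_{j+1}-k_j-1$ and $T_\mu=\sum_{i=1}^\mu\tau^i\le1/2$. Let $e_j=\frac32\sum_{k>k_j}\eta_k$, so that $e_j\to0$. Test (6) holds at the first $\mu$ iterations of block $j$. Hence

$$\|y^{k_j+i}\|\le\tau^ia_j+e_j\quad(0\le i\le\mu),\qquad\sum_{i=1}^\mu\|y^{k_j+i}\|\le T_\mu a_j+e_j .$$

The first inequality shows that $a_j\to0$ implies $y^k\to0$. Since $u^{k_{j+1}}=\theta v^{k_j}+\sum_{i=1}^\mu y^{k_j+i}$, the second gives

$$\|u^{k_{j+1}}\|\le\theta s_j+T_\mu a_j+e_j. \tag{10}$$

Thus $s_{j+1}\le\frac32H+\theta s_j+e_j$, and $\limsup s_j\le3H/(2-2\theta)\le2H$. This proves (c).

By (b), (10) and $y^k=v^k-u^k$,

$$s_{j+1}\le(\tau^\mu+T_\mu)a_j+\theta s_j+o(1),\qquad a_{j+1}\le(\tau^\mu+2T_\mu)a_j+2\theta s_j+o(1).$$

The case $\mu=0$ gives (8). When $\mu$ increases by one, the two coefficients of $a_j$ change by $\tau^\mu(2\tau-1)\le0$ and $\tau^\mu(3\tau-1)\le0$. At $\mu=1$ they equal $2\tau$ and $3\tau$, which gives (9). $\square$

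## 4 Global Convergence of Algorithm ALC

We first prove convergence for $C^1$ data under a condition on $b$, and then estimate how often that condition fails. Define

$$G(p)=\{h(x)\ :\ x\in\Omega\text{ is stationary for }\|h-p\|^2\}.$$

This set is nonempty because $\Omega$ is compact. We call $b$ **$(N,K,\delta)$-simple** if, on the open ball $U$ with center $b$ and radius $\delta$, there are $C^1$ maps $g_1,\dots,g_\nu$, with $\nu\le N$, such that:

* **(S1)** $G(p)=\{g_1(p),\dots,g_\nu(p)\}$.
* **(S2)** The functions $\psi_i(p)=\frac12\|g_i(p)-p\|^2$ satisfy $\nabla\psi_i(p)=p-g_i(p)$.
* **(S3)** $\psi_1<\dots<\psi_\nu$, and $\psi_1$ is either identically zero or everywhere positive.
* **(S4)** $\|g_i'(p)\|\le K$ for all $i$ and $p$.

No lower bound on the gaps in (S3) is required. This is what will yield the order $1/\gamma$.

**Theorem 4.1.** *Let $b$ be $(N,K,\delta)$-simple and let $\tau<1/3$. Let $H\ge\delta$ bound $\|h-b\|$ on $\Omega$, and assume that*

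$$\gamma\ \ge\ 50N\max\Big\{K,\ \frac H{(1-3\tau)\delta}\Big\}. \tag{11}$$

*Then, in every run of `ALC`, $h(x^k)$ converges to some $w^*$ and every limit point of $\{x^k\}$ is stationary for (2). If $w^*\ne b$, then $\lambda^k/\rho_k\to(w^*-b)/(\gamma-1)$.*

*Proof.* The assertions are immediate if $y^k\to0$. By (6), this happens when $\{\rho_k\}$ is bounded, so assume that $\rho_k\to\infty$. Put $\kappa=5\theta H$. By (11),

$$NK\theta\le\frac1{50},\qquad\theta\le\frac{1-3\tau}{50},\qquad N\kappa\le\frac{(1-3\tau)\delta}{10}. \tag{12}$$

Let $d_i(p)=\|g_i(p)-p\|$. By (S2) and (S3), either $d_i\equiv0$, or $d_i$ is positive with $\|\nabla d_i\|=1$ on $U$. In both cases $d_i$ is 1-Lipschitz. Moreover,

$$d_i(b)<\delta\ \Longrightarrow\ d_i\equiv0. \tag{13}$$

Indeed, suppose that $0<d_i(b)<c\delta'$ with $0<c<1$ and $\delta'<\delta$. The minimum of $d_i(p)+c\|p-b\|$ over $\|p-b\|\le\delta'$ is then attained at an interior point. There $\|\nabla d_i\|\le c<1$, a contradiction.

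**Case 1: infinitely many blocks are long.** We show that $y^k\to0$.

Let $(x^*,p^*)$ be any limit point of $(x^{k_{j+1}},p^{k_{j+1}})$ along short blocks. For these blocks $u^{k_{j+1}}=\theta v^{k_j}$, so $\|p^*-b\|\le2\theta H<\delta$. By Lemma 3.1(a), $h(x^*)=g_i(p^*)$ for some $i$. Therefore

$$\big|\,\|h(x^*)-b\|-d_i(b)\,\big|\le2\|p^*-b\|<\kappa. \tag{14}$$

By (8), (9), (14) and compactness, the following hold for all large $j$:

* If block $j$ is short, then $a_{j+1}\le a_j+\kappa$ and $|a_{j+1}-d_i(b)|<\kappa$ for some $i$.
* If block $j$ is long, then $a_{j+1}\le3\tau a_j+\kappa$.

Write $\underline a=\liminf a_j$, $\bar a=\limsup a_j$ and $\bar s=\limsup s_j$. Suppose that

$$\max\{\underline a,\ \kappa/(1-3\tau)\}<t<\bar a .$$

Then $a_j\le t<a_{j+1}$ for arbitrarily large $j$. Such a block cannot be long, because $3\tau t+\kappa<t$. Hence it is short, and $t\in(d_i(b)-2\kappa,\ d_i(b)+\kappa)$ for some $i$. These intervals have total length at most $3N\kappa$, so

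$$\bar a\le3N\kappa+\max\{\underline a,\ \kappa/(1-3\tau)\}.$$

The long blocks give $\underline a\le3\tau\bar a+\kappa$. Whichever term attains the maximum, it follows that $\bar a\le4N\kappa/(1-3\tau)$. By (12), $\bar a+\kappa\le\delta/2$.

The index in (14) therefore satisfies $d_i(b)<\delta$, and (13) gives $h(x^*)=p^*$. So $s_{j+1}\to0$ along short blocks, for which we also have $a_{j+1}\le s_{j+1}+\theta s_j$. Together with (9), this yields

$$\bar a\le3\tau\bar a+2\theta\bar s,\qquad\bar s\le2\tau\bar a+\theta\bar s .$$

The second inequality implies $\bar s\le\bar a$. Since $3\tau+2\theta<1$, the first then gives $\bar a=0$. By Lemma 3.1(c), $y^k\to0$.

**Case 2: all but finitely many blocks are short.** For large $k$ we have

$$p^{k+1}=b-\theta\,(h(x^k)-p^k). \tag{15}$$

Let $W$ and $\Pi$ be the compact sets of limit points of $\{h(x^k)\}$ and $\{p^k\}$. Every point of $\Pi$ is within $2\theta H$ of $b$. Put $D=\operatorname{diam}W\le2H$. By (15), $\operatorname{diam}\Pi\le\theta(D+\operatorname{diam}\Pi)$. Thus, with $r=2\theta D$,

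$$\operatorname{diam}\Pi\le r,\qquad Kr\le D/25 .$$

Suppose that $D>0$, and fix $q\in\Pi$. We shall find two of the functions $\psi_i$ whose order is reversed somewhere in $U$.

For large $k$, choose an index $i_k$ that minimizes $\|h(x^k)-g_i(p^k)\|$. This minimum tends to zero by Lemma 3.1(a). Let $I$ be the set of indices chosen infinitely often. Write $i\to l$ if $(i_{k-1},i_k)=(i,l)$ infinitely often.

Assume that $i\to l$. Along a subsequence of those $k$, we have $p^{k-1}\to p\in\Pi$ and $p^k\to p'\in\Pi$, and so $g_i(p),g_l(p')\in W$. Lemma 3.1(b) gives

$$\psi_l(p')\le\tfrac12\|g_i(p)-p'\|^2 .$$

The function $z\mapsto\frac12\|g_i(p)-z\|^2-\psi_i(z)$ vanishes at $p$. By (S2) its gradient is $g_i(z)-g_i(p)$, whose norm is at most $K\|z-p\|$. Hence

$$\psi_l(p')-\psi_i(p')\le Kr^2/2 .$$

Each point $z$ of the segment $[p',q]$ is within $r$ of both $p$ and $p'$. Consequently

$$\|\nabla(\psi_l-\psi_i)(z)\|=\|g_i(z)-g_l(z)\|\le D+2Kr,$$

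and integration along the segment gives

$$\psi_l(q)-\psi_i(q)\le Kr^2/2+r(D+2Kr)\le3\theta D^2 .$$

The sequence $\{i_k\}$ returns infinitely often to each element of $I$. Any element of $I$ can therefore be reached from any other by fewer than $N$ arrows, so

$$|\psi_l(q)-\psi_i(q)|\le3N\theta D^2\qquad\text{for all }i,l\in I. \tag{16}$$

Every point of $W$ has the form $g_i(p)$ with $i\in I$ and $p\in\Pi$, and is thus within $Kr$ of $g_i(q)$. Taking two points of $W$ at distance $D$, we find $i<l$ in $I$ such that

$$\|g_i(q)-g_l(q)\|\ge D-2Kr\ge D/2 .$$

Let $\Phi=\psi_l-\psi_i$. Its gradient $g_i-g_l$ is $2K$-Lipschitz on $U$. Put $t=12N\theta D$ and

$$q'=q-t\,\nabla\Phi(q)/\|\nabla\Phi(q)\| .$$

Then $\|q'-b\|\le26N\theta H<\delta$, so $q'\in U$. By (16) and (12),

$$\Phi(q')\le3N\theta D^2-\frac{tD}2+Kt^2=3N\theta D^2\,(48NK\theta-1)<0 .$$

This contradicts (S3). Hence $D=0$.

It follows that $h(x^k)\to w^*$ and $p^k\to p^*$. By (15), $w^*-b=(1-\theta)(w^*-p^*)$. By Lemma 3.1(a), each limit point $x^*$ satisfies $-h'(x^*)^T(w^*-p^*)\in\mathcal N_\Omega(x^*)$. Multiplying by $1-\theta$ shows that $x^*$ is stationary for (2). Finally, $u^k\to\theta(w^*-p^*)=(w^*-b)/(\gamma-1)$. $\square$

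Under these hypotheses, either all limit points are feasible or none is. The feasible case needs no further assumption.

**Theorem 4.2.** *Let $b$ be $(N,K,\delta)$-simple and suppose that $h(x^k)\to b$ in a run of `ALC`. Then $\{\lambda^k\}$ is bounded. Every limit point $x^*$ is a KKT point of (1), that is, $h(x^*)=b$ and, for some $\lambda^*$,*

$$-\nabla f(x^*)-h'(x^*)^T\lambda^*\in\mathcal N_\Omega(x^*).$$

*Proof.* Suppose that $\{\lambda^k\}$ is unbounded. Divide (7) by $\|\lambda^{k+1}\|$ and pass to a suitable subsequence. We obtain a feasible point $\hat x$ and a unit vector $v$ with $-h'(\hat x)^Tv\in\mathcal N_\Omega(\hat x)$. Then $b\in G(b-tv)$ for all $t>0$.

By (S1), there is an index $i$ such that $g_i(b-tv)=b$ for a sequence of values $t\downarrow0$. For these values, $\psi_i(b-tv)=t^2/2>0$, whereas $\psi_i(b)=0$ by continuity. This contradicts (S3).

Thus $\{\lambda^k\}$ is bounded, and the KKT conditions follow by taking limits in (7) along subsequences. $\square$

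We now measure the set of right-hand sides not covered by these theorems. *Definable* means definable in a fixed o-minimal structure on the real field. For $h$, this refers to its restriction to some open neighborhood of $\Omega$. Semialgebraic data qualify, and so does any $h$ that is real analytic near a box $\Omega$. We use the following standard facts (Ref. 18, Chapters 1, 3, 6 and 7).

* **(O1)** Sets described by first-order formulas in definable data are definable. A definable set has finitely many connected components, each definable, and their number is uniformly bounded in a definable family. Definable sets are measurable, and those with empty interior have measure zero.
* **(O2)** *Definable choice.* A definable family of nonempty sets has a definable selection.
* **(O3)** *$C^1$ cell decomposition.* Let $\Gamma\subset\mathbb R^m\times\mathbb R^m$ and $\xi:\Gamma\to\mathbb R^n$ be definable. Then $\mathbb R^m$ has a finite partition into definable cells, each open or with empty interior, with the following property. Over each open cell $V$, the set $\Gamma$ is a finite disjoint union of sets $\{(p,g(p,t)):p\in V,\ t\in(0,1)^d\}$. Here $d\ge0$, the map $g$ is definable and $C^1$, each $g(p,\cdot)$ is injective, and $\xi(p,g(p,t))$ is $C^1$ in $(p,t)$.

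**Lemma 4.1.** *Let $h$ and $\Omega$ be definable. There is a closed definable set $\Sigma\subset\mathbb R^m$ of measure zero such that (S1)–(S3) hold on each connected component of $\mathbb R^m\setminus\Sigma$, with finitely many definable $C^1$ maps $g_i$.*

*Proof.* Let $\Gamma$ be the graph of $G$. By (O2), select definably for each $(p,w)\in\Gamma$ a point $\xi(p,w)$ that is stationary for $\|h-p\|^2$ and satisfies $h(\xi(p,w))=w$. Apply (O3), and consider one of the maps $g$ over an open cell $V$. Put $x(p,t)=\xi(p,g(p,t))$, so that $g=h\circ x$.

Fix $(p_0,t_0)$ and let $x_0=x(p_0,t_0)$. The vector $n_0=h'(x_0)^T(p_0-h(x_0))$ belongs to $\mathcal N_\Omega(x_0)$. Hence $\langle n_0,x(p,t)\rangle$ is maximal at $(p_0,t_0)$, and its derivative vanishes there. By the chain rule, $(p-g(p,t))^Tg'(p,t)=0$ everywhere, where $g'$ is the Jacobian in all the variables.

Thus $\psi=\frac12\|g-p\|^2$ satisfies

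$$\nabla_t\psi=0,\qquad\nabla_p\psi=p-g .$$

The first identity shows that $\psi$ does not depend on $t$. By the second, neither does $g$, so injectivity forces $d=0$. Therefore (S1) and (S2) hold on $V$, with maps $g_i$ whose graphs are disjoint.

For $i\ne l$, the set $\{\psi_i=\psi_l\}$ has empty interior, because $\nabla(\psi_i-\psi_l)=g_l-g_i\ne0$. Remove from each open cell these sets and the boundaries of the sets $\{\psi_i=0\}$. All the removed sets are definable and relatively closed, and have empty interior. Let $\Sigma$ be the complement in $\mathbb R^m$ of what remains. On each component of $\mathbb R^m\setminus\Sigma$, connectedness gives (S3) after renumbering. $\square$

**Theorem 4.3.** *Let $h$ and the compact convex set $\Omega$ be definable, let $0\le\tau<1/3$, and let $R>0$. There are a constant $C$ and a family of sets $E_\gamma\subset\mathbb R^m$, $\gamma>1$, both depending only on $h$, $\Omega$, $\tau$ and $R$, with the following properties.*

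*(a) Let $b\in[-R,R]^m\setminus E_\gamma$. For every $C^1$ objective and every run of `ALC` with factor $\gamma$, the sequence $h(x^k)$ converges and all limit points of $\{x^k\}$ are stationary for (2). If one of them is feasible, then all are KKT points of (1) and $\{\lambda^k\}$ is bounded.*

*(b) For every axis-parallel cube $Q\subset[-R,R]^m$ with edge length $\ell$,*

$$\operatorname{vol}(E_\gamma\cap Q)\le C\,\ell^{m-1}/\gamma .$$

*(c) The sets $E_\gamma$ decrease as $\gamma$ grows, and their intersection is closed and has measure zero.*

*Proof.* Take $\Sigma$ from Lemma 4.1, and let $N$ be the largest number of maps $g_i$ on a component of its complement. The function $J(p)=\max_i\|g_i'(p)\|$ is definable and continuous outside $\Sigma$. Set

$$H=2R+\max\{\|h(x)-b\|:x\in\Omega,\ b\in[-R,R]^m\},$$

$$K=\frac\gamma{50N},\qquad\delta=\frac{50NH}{(1-3\tau)\gamma},\qquad A_\gamma=\Sigma\cup\{p\notin\Sigma:J(p)>K\}.$$

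Define $E_\gamma=A_\gamma+[-\delta,\delta]^m$ if $\delta\le H$, and $E_\gamma=\mathbb R^m$ otherwise.

If $b\notin E_\gamma$, the ball with center $b$ and radius $\delta$ misses $A_\gamma$. It lies in a single component of $\mathbb R^m\setminus\Sigma$, so $b$ is $(N,K,\delta)$-simple. Since (11) holds, Theorems 4.1 and 4.2 give (a).

As $\gamma$ grows, $K$ increases to infinity and $\delta$ decreases to zero. Since $\Sigma$ is closed and $J$ is locally bounded outside it, the sets $E_\gamma$ decrease to $\Sigma$. This proves (c).

It remains to prove (b). If $\delta>\ell$, then $\operatorname{vol}Q\le\delta\ell^{m-1}$, which is a bound of the required form. Assume that $\delta\le\ell$, so that $\delta\le H$. Let $Q'$ be the concentric cube with edge $3\ell$, and put $B_0=A_\gamma\cap Q'$.

Let $\varphi$ be a coordinate function of one of the maps $g_i$, and fix a coordinate direction $\mathbf e_l$. By (O1), every line parallel to $\mathbf e_l$ meets $\{\partial_l\varphi>0\}$ and $\{\partial_l\varphi<0\}$ in a uniformly bounded number of intervals. On each interval $\varphi$ is monotone, so the integral of $|\partial_l\varphi|$ over it is at most $\operatorname{diam}h(\Omega)$.

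Apply Fubini's theorem and sum over the finitely many pairs $(\varphi,l)$. This gives $\int_{Q'\setminus\Sigma}J\le C_1\ell^{m-1}$, with $C_1$ independent of $Q$. By Markov's inequality,

$$\operatorname{vol}B_0\le C_1\ell^{m-1}/K. \tag{17}$$

Now define $B_l=B_{l-1}+[-\delta,\delta]\mathbf e_l$ for $l=1,\dots,m$. These sets lie in a cube with edge $5\ell$, and $E_\gamma\cap Q\subset B_m$. They form definable families in the parameters $\gamma$ and $Q$. By (O1), there is a number $M$, independent of these parameters, such that each line parallel to $\mathbf e_l$ meets $B_{l-1}$ in at most $M$ intervals or points.

Passing from $B_{l-1}$ to $B_l$ therefore adds length at most $2M\delta$ on each such line. By Fubini's theorem and (17),

$$\operatorname{vol}(E_\gamma\cap Q)\le C_1\ell^{m-1}/K+2mM\delta\,(5\ell)^{m-1}.$$

Both $1/K$ and $\delta$ are constant multiples of $1/\gamma$, which proves (b). $\square$

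Part (b) also applies around a prescribed right-hand side, however degenerate. If that vector is replaced by a uniformly random point of a surrounding cube $Q\subset[-R,R]^m$ with edge $\ell$, then the conclusions of (a) hold for the perturbed problem with probability at least $1-C/(\ell\gamma)$.

## 5 Examples

In both examples $n=1$, $m=2$, $h$ is polynomial, $f=0$, $\lambda^1=0$ and $\eta_k=0$.

### 5.1 The order $1/\gamma$ is optimal

Let $h(x)=(x,x^2/2)$, $\Omega=[-5,5]$, $\tau<1/3$ and $\gamma\ge10$. Take any $b$ such that

$$|b_1|\le1/\gamma,\qquad3\le b_2\le4. \tag{18}$$

Let $x^0$ be a global minimizer of (2), and solve every subproblem globally. We show that *no* limit point is stationary for (2).

Put $d=\operatorname{dist}(b,h(\Omega))$, so that $0<d\le\|b\|<4.1$. Assume that $\|u^k\|\le d/9$ and $\|y^{k-1}\|\le11d/9$, as is true for $k=1$. Then

$$\|v^k\|=\operatorname{dist}(p^k,h(\Omega))\le10d/9,\qquad d\le\|y^k\|\le11d/9 .$$

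Test (6) fails, and so $\|u^{k+1}\|\le d/9$. By induction these bounds hold for all $k$. They imply $|x^k|\le\sqrt{20}<5$, $|p_1^k|\le0.6$ and $p_2^k\ge2.5$.

The point $x^k$ minimizes

$$\|h(x)-p^k\|^2=\|p^k\|^2-2p^k_1x-(p^k_2-1)x^2+x^4/4 .$$

The second derivative at $0$ is negative, so $x^k\ne0$. Comparison with $-x^k$ gives $p_1^kx^k\ge0$. The first-order condition then yields

$$(x^k)^2=2(p_2^k-1)+2p_1^k/x^k\ge3 .$$

Hence $v_1^k=x^k-p_1^k$ has the sign of $x^k$, and $|v_1^k|>1$. By (18), $p_1^{k+1}=b_1-v_1^k/\gamma$ has the opposite sign, and so does $x^{k+1}$.

Since $\langle v^k,h'(x^k)\rangle=0$ for every $k$ and $y^{k+1}=v^{k+1}-v^k/\gamma$, we obtain

$$|\langle y^{k+1},h'(x^{k+1})\rangle|=\frac1\gamma|\langle v^k,h'(x^{k+1})\rangle|=\frac{|v_1^k|}\gamma\Big(1-\frac{x^{k+1}}{x^k}\Big)>\frac1\gamma .$$

All limit points are interior to $\Omega$, so none is stationary. For $R\ge4$, any set $E_\gamma$ satisfying Theorem 4.3(a) must therefore contain the rectangle (18), whose area is $2/\gamma$.

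### 5.2 The threshold $1/3$ cannot be raised

Let $1/3<\tau<1$. Choose $s\in(1/\tau,3)$ and $t>0$ with $(s-1)^2+t^2<4$. Put $A=(1,0)$ and $B=(-s,t)$, and define $Z$ by $\langle A,Z\rangle=-2$ and $\langle B,Z\rangle=1$. On $\Omega=[0,1]$, let $h$ be the cubic curve with

$$h(0)=h'(0)=A,\qquad h(1)=B,\qquad h'(1)=Z .$$

For $\|b\|$ small, consider $x^k=0$ for odd $k$ and $x^k=1$ for even $k$. Test (6) holds at odd iterations, where we keep the penalty, and fails at even ones. For odd $k$,

$$u^{k+1}=u^k+A-b,\qquad u^{k+2}=(u^k+A+B-2b)/\gamma .$$

Since $\|A+B\|<2$, this gives $\|u^k\|\le2/(\gamma-1)$ for odd $k$.

With $u=u^k$ and $k$ odd, conditions (4) and (5) at iterations $k$ and $k+1$ follow from

$$\langle A-b+u,A\rangle>0,\qquad\|A-b+u\|<\|B-b+u\|,$$

$$\langle A+B-2b+u,Z\rangle<0,\qquad\|A+B-2b+u\|<\|2A-2b+u\| .$$

These strict inequalities hold at $b=u=0$, and so does $\langle B-b,Z\rangle>0$. They therefore hold for all $b$ in a fixed ball and all large $\gamma$. The sequence is then a run of `ALC` whose limit point $x=1$ is not stationary for (2). Thus the measure of the exceptional set does not tend to zero.

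## 6 Final Remarks

For definable constraints on a compact convex set, with a descent inner solver and $\tau<1/3$, the multiplier bound and the regularity hypotheses of Ref. 1 can be dropped outside a set of right-hand sides of measure $O(1/\gamma)$ in any given cube. Definability enters only through the analysis of that set. Theorems 4.1 and 4.2 hold for arbitrary $C^1$ data at simple right-hand sides.

Three questions remain open. We have not estimated $C$, so Theorem 4.3 gives no numerical guarantee for a particular factor such as $\gamma=10$. The boundary case $\tau=1/3$ is undecided. Finally, the examples prove sharpness for the class of solvers satisfying (4) and (5), and the exceptional set for `SPG` alone might be smaller.
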